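# From Two Variables to Three: How Far Fair-Coin Model Counting Can Go

Claude

*Autonomous unpublished manuscript*

## Abstract

`SampleCount` bounds a model count from below by adding constraints on one or two variables, choosing each polarity with a fair coin, and doubling its estimate every time. We ask how many variables such constraints need, with no auxiliary variables allowed, for the accumulated multiplier to match the count in the exponent. For formulas with $n$ variables and at least $2^{\sigma n}$ models, $0<\sigma<1$, we prove that $1+1/\sigma$ variables are necessary in the worst case, and that adaptively chosen XORs on $O(\sigma^{-1}\log(2/\sigma))$ variables suffice. For $\sigma$ sufficiently close to 1 the answer is exactly three, and the XORs can be found in polynomial time given a uniform solution sampler.

## 1 Introduction

Many model counters for Boolean formulas work by repeated halving. They pick a constraint, toss a fair coin to decide between it and its negation, and multiply their estimate by 2. Any given model survives with probability 1/2, so Markov's inequality turns the estimate into a lower bound that holds with high confidence. The bound is sound however the constraints are picked. Its quality depends on whether they divide the models evenly, and this is difficult to arrange when they are short.

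One line of work chooses XOR constraints at random, without looking at the models [Gomes *et al.*, 2006]. For formulas with exponentially many models, length $O(\log n)$ suffices for a constant-factor approximation [Zhao *et al.*, 2016; Meel and Akshay, 2020]. Achlioptas and Theodoropoulos [2017] use checks of constant length from low-density codes, at the price of a variance factor in the running time. Constant length meets a classical obstacle: parity checks of bounded length, fixed in advance, stay a constant gap away from the entropy of independent biased bits [Gallager, 1963].

`SampleCount` [Gomes *et al.*, 2007] chooses its constraints *adaptively*. It uses sampled solutions to find a balanced variable, or a pair of variables whose equivalence is better balanced. How much can be gained by continuing in this direction?

We show that on dense formulas, one more variable is enough. There is a constant $\sigma_0<1$ such that, for **every** formula with $M\ge 2^{\sigma_0n}$ models, adaptively chosen three-variable XORs accumulate a multiplier of $M^{1-o(1)}$ with high probability (Theorem 1). No assumption is made about correlations among the variables.

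Two variables do not suffice at any density $\sigma<1$. More generally, if $(k-1)\sigma<1$, there are linear-size formulas with at least $2^{\sigma n}$ models on which the multiplier from $k$-variable constraints falls exponentially short, whatever sampler or heuristic selects them (Theorem 2). This length requirement is tight up to a factor $O(\log(2/\sigma))$ (Theorem 3). Writing $k^*(\sigma)$ for the least length that achieves $M^{1-o(1)}$ with high probability on all formulas with $M\ge2^{\sigma n}$, we obtain

$$1+\frac1\sigma\ \le\ k^*(\sigma)\ \le\ O\!\left(\frac1\sigma\log\frac2\sigma\right),\qquad k^*(\sigma)=3\quad\text{for }\sigma_0\le\sigma<1 .$$

These results concern fair coins and constraints on the formula's own variables. Biased coins [Kroc *et al.*, 2008] and auxiliary variables lie outside the model. Our accuracy is in the exponent, which is weaker than what logarithmic length provides, and our constants are far from practical.

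### 1.1 Main Idea

**(a) Why two variables fail.** For independent bits with a generic bias, no short constraint on untouched variables is balanced. A balanced constraint must therefore reuse a variable, and it reaches at most $k-1$ new ones. Only about $\sigma n$ constraints are available to reach all $n$ variables.

**(b) Why three variables succeed.** If $t$ is a uniform bit independent of $x$ and $y$, then $t\oplus x\oplus y$ is exactly balanced. Constraining it turns $t$ into a gate that computes $x\oplus y$. With a supply of such *tokens*, we can build a hash function out of the formula's own variables. The difficulty is to replace the tokens as fast as they are spent. The device of von Neumann [1951] gives a token when two equally biased bits are found to differ, but used directly it returns at most half a token per token spent. We place tokens on the vertices of a graph of large girth and obtain new ones from its much more numerous edges. Tokens play a role like that of punctured bits in sparse codes [Pfister *et al.*, 2005], except that we must manufacture them.

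**(c) From independent bits to arbitrary formulas.** We weight the models by their distance to a suitable centre, so that small random sets of variables become almost independent. This is related to removing correlations by conditioning [Raghavendra and Tan, 2012] or by external fields [Eldan, 2020]. Our centre maximizes a potential, which lets us choose it afresh in every round while paying the main cost only once. Finally, we use tokens to force the surviving models into an error-correcting code, which keeps nearly balanced variables available until the end.

## 2 Preliminaries

Let $F$ have $n$ variables and $M$ models. Logarithms are base 2, sums of bits are modulo 2, and $a_+=\max(a,0)$. We write $H$ for entropy, KL for relative entropy, and TV for total variation distance. The *bias* of a bit $x$ is $|\mathbb E(-1)^x|$. We use the standard bound $|H(P)-H(Q)|\le \mathrm{TV}(P,Q)\log|\Omega|+1$ for distributions on $\Omega$.

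A *strategy of length $k$* performs a bounded number of steps. Each step picks a Boolean function $g$ of at most $k$ variables of $F$, tosses a fair coin $r$, and adds the constraint $g=r$. The choice of $g$ and the decision to stop may depend on $F$, earlier coins, and private randomness. In an *XOR strategy*, every $g$ is a parity. If the strategy stops after $s$ steps with the formula satisfiable, it *certifies* $2^s$.

**Proposition 1** (after [Gomes *et al.*, 2007]). *If $R$ models survive a run with $s$ steps, then $\mathbb E[2^sR]=M$.*

Indeed, for each model, $2^j$ times the indicator that it survives $j$ steps is a martingale. In particular, a strategy certifies more than $2^\alpha M$ with probability at most $2^{-\alpha}$.

We also need two published constructions.

**Proposition 2** [Druk and Ishai, 2014, building on Ishai *et al.*, 2008]. *There is an integer $C$ such that, for all $h\le\ell$, some distribution on binary $h\times\ell$ matrices $G$ makes $Gz$ uniform for every $z\ne0$, with each $G$ computed by at most $C\ell$ two-input XOR gates.*

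By the leftover hash lemma, if every value of an $\ell$-bit random vector $Z$ has probability at most $2/R$, then for some such $G$ the law of $GZ$ is within TV distance $\sqrt{2^h/R}$ of uniform.

**Proposition 3** [Erdős and Sachs, 1963]. *For every $d\ge3$ and every sufficiently large even $b$, there is a $d$-regular graph on $b$ vertices with girth at least $\frac12\log_d b$.*

The following is a variant of Gallager's construction. We include a proof in order to track the row weight.

**Lemma 1.** *Let $0<\varepsilon<1$ and $m_0(\varepsilon)\le m\le n$. There is a random binary matrix $A$ with $n$ columns and at most $(1+\varepsilon)m$ rows, each of weight $O_\varepsilon(\frac nm\log\frac{2n}m)$, such that $\Pr[Az=0]\le2^{-m}$ for every $z\neq0$.*

*Proof.* Let $R=\lfloor\varepsilon m/4\rfloor$, let $D\ge4$ be the least even integer with $2^D\ge16eDn/R$, and let $t=R/(4D)$. Form an $R\times n$ matrix whose columns are independent sums of $D$ random unit vectors.

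A vector of weight $j$ is in its kernel only if the corresponding $Dj$ unit vectors can be matched into equal pairs. This has probability at most $(Dj/R)^{Dj/2}$. The expected number of nonzero kernel vectors of weight at most $t$ is thus at most

$$\sum_{1\le j\le t}\left[\frac{en}{j}\Big(\frac j{4t}\Big)^{D/2}\right]^j\le\sum_{1\le j\le t}\Big(\frac j{4t}\Big)^j\le\min\Big(\frac13,\frac1t\Big).$$

Fix a matrix with no such vector. Split its rows into pieces of weight at most $\lceil Dn/R\rceil$. This gives at most $2R$ rows and does not enlarge the kernel.

Append $\lfloor(1+\varepsilon/2)m\rfloor$ independent rows. Each is a sum of $\lceil Kn/t\rceil$ independent vectors that are zero with probability 1/2 and random unit vectors otherwise. Such a row vanishes on a given vector of weight above $t$ with probability at most $(1+e^{-K})/2$. For large $K=K(\varepsilon)$, all of them vanish with probability at most $2^{-m}$. Since $D=O_\varepsilon(\log(2n/m))$, the weights are as claimed. □

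## 3 Model Counting Using Three-Variable XORs

Our strategy, `TripleCount`, maintains a nonempty *working set* $S$ of models that satisfy all constraints added so far. It may privately discard models from $S$. Doing so adds no constraint and earns no multiplier. Its parameter is an even integer $b$ with $b_0\le b\le n^{1/21}$, where $b_0$ is a large constant. We put $\lambda=b^{20}$ and assume that $n$ is large. All implied constants in this section are absolute.

**Constants and a code.** Put $C_0=2C+2$, $d=12(3+4C_0)$, and $\theta=d^{-31}/2$. By Lemma 1 and a union bound over a Hamming ball, there are constants $w$ and $\rho>0$ with the following property. For every large $\ell$, some code of length $\ell$ and distance at least $(\frac12-\frac{\theta^2}{100})\ell$ is defined by at most $(1-\rho)\ell$ parity *checks* of length at most $w$. Set

$$C_1=7dw,\qquad \beta=\frac1{4C_1},\qquad\kappa=\frac{\rho\beta}{2C_1},\qquad\gamma=\frac{\kappa\theta^2}{100},\qquad\sigma_0=1-\gamma .$$

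Fix a set $J$ of $\lfloor\beta n\rfloor$ variables and such a code on $J$.

**Centres.** For $u\in[0,1]^n$ define

$$Z_u(S)=\sum_{x\in S}2^{-\lambda\|x-u\|_2^2/n},\qquad\Phi(S)=\max_u\log Z_u(S).$$

Let $\mu_u$ be the distribution on $S$ proportional to these summands. They lie in $[2^{-\lambda},1]$, so

$$\log|S|-\lambda\le\Phi(S)\le\log|S|,\qquad\mu_u(x)\le2^\lambda/|S|.\tag{1}$$

Call $u$ a *centre* if $\log Z_u(S)\ge\Phi(S)-1$. Given a centre, call variable $i$ *balanced* if $|u_i-\frac12|\le\theta/2$.

**Scripts.** A *script* is a decision tree with two kinds of nodes. A *toss* asks for a parity of at most three variables. A *peek* asks for an arbitrary function of the assignment. We identify a node with the set of assignments that reach it.

A script is *executed under $\mu$* as follows. At a toss, let $q$ be the conditional $\mu$-probability of the answer 1. We use a fair coin if $|q-\frac12|\le\frac18$, and never if $|q-\frac12|>\frac14$. In between, either decision may be fixed for that node. When a coin is used, its outcome is the answer and is added as a constraint. All other answers, at tosses and at peeks, are drawn privately from $\mu$ conditioned on the node. The leaf reached always has positive $\mu$-probability.

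Each round executes a script that determines up to $T=b\lfloor b/w\rfloor$ *target* parities, with the help of $N=3db^2$ other variables called *fuel*. Lemma 5 below constructs this script.

```
S ← the models of F;  all variables are live
loop
    u ← a centre of S
    L ← the number of live variables outside J
    pool ← the live balanced variables outside J if L > κn,
           and those inside J otherwise
    if |pool| < κn/2 then return 2^(number of coins used)
    targets ← the first T (or all, if fewer) of: the checks not yet
              targeted, followed by the live variables outside J
    Y ← the variables that occur in the targets
    choose p with |p − 1/2| ≤ θ/2, and B ⊆ pool \ Y with |B| ≥ κn/(4b^6),
        such that |u_i − p| ≤ b^(−6) for all i in B
    fuel ← N distinct random elements of B
    execute the script of Lemma 5 under μ_u
    S ← S ∩ (the leaf reached)
    mark as dead the fuel that was used and the targets outside J
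```
Algorithm 1: `TripleCount`

The set $B$ exists by the pigeonhole principle, and $|B|\ge2N$.

**Theorem 1.** *Let $F$ have $n$ variables and $M\ge2^{\sigma_0n}$ models.*

*(i) There is an XOR strategy of length 3 that always leaves the formula satisfiable and has $\mathbb E(\log M-s)_+=O(n^{20/21}\log n)$.*

*(ii) Given a uniform sampler for $F$ conjoined with additional clauses, a polynomial-time XOR strategy of length 3 certifies $M^{1-o(1)}$ with probability $1-o(1)$.*

### 3.1 From Arbitrary Formulas to Independent Bits

In a given round, write $\mu=\mu_u$. The *ideal law* $P$ gives $Y$ its law under $\mu$, and makes the fuel variables Bernoulli$(p)$, independent of each other and of $Y$. Write $\bar\nu$ for the mean vector of a distribution $\nu$.

**Lemma 2.** *Every distribution $\nu$ on $S$ satisfies*
$$\|\bar\nu-u\|_2^2\le\frac n\lambda\big(\mathrm{KL}(\nu\|\mu)+1\big).$$
*Moreover, the TV distance between $\mu$ and $P$ on $Y$ and the fuel is $O(b^{-4})$ in expectation over the choice of fuel.*

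*Proof.* For every $v$,
$$\mathrm{KL}(\nu\|\mu_v)=\log Z_v(S)-H(\nu)+\frac\lambda n\,\mathbb E_\nu\|x-v\|_2^2.\tag{2}$$
Subtracting the case $v=\bar\nu$ from the case $v=u$ gives
$$\mathrm{KL}(\nu\|\mu)\ge\log Z_u(S)-\log Z_{\bar\nu}(S)+\frac\lambda n\|\bar\nu-u\|_2^2 .$$
The first claim follows because $u$ is a centre.

Draw the fuel indices $i_1,\dots,i_N$ in order. Let $\nu_j$ be $\mu$ conditioned on the values of $Y,x_{i_1},\dots,x_{i_{j-1}}$, with those values drawn from $\mu$. The expectation of $\mathrm{KL}(\nu_j\|\mu)$ is the entropy of the values, at most $b^2+N$. The next index is uniform on at least $|B|/2$ variables. By Cauchy–Schwarz,
$$\mathbb E\,|(\bar\nu_j)_{i_j}-p|\le b^{-6}+\sqrt{\frac{2n(b^2+N+1)}{|B|\lambda}}=O(b^{-6}).$$
Couple the two laws one variable at a time and sum over the $N=O(b^2)$ indices. □

We measure a script against a law $P$ by letting all its answers come from an assignment drawn from $P$. Its *waste* is the sum, over peeks $v$, of $P(v)$ times the entropy of the answer at $v$. Its *imbalance* is
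$$\mathrm{imb}_P=\tfrac12\sum_{\text{tosses }v}|P(v_1)-P(v_0)|,$$
where $v_0,v_1$ are the children of $v$. If each path has at most $K$ tosses, the triangle inequality gives
$$|\mathrm{imb}_P-\mathrm{imb}_{P'}|\le K\,\mathrm{TV}(P,P').\tag{3}$$
In particular, $K$ consecutive tosses whose joint conditional law is within $\varepsilon$ of uniform contribute at most $K\varepsilon$ to the imbalance.

**Lemma 3.** *Suppose a script involves at most $K$ variables and has at most $K$ tosses on each path. Let $\mu$ and $P$ be at TV distance $\delta$ on those variables. Execution under $\mu$ satisfies*
$$\mathbb E\Big[\log\frac1{\mu(\text{leaf})}-\#\text{coins}\Big]\le\mathrm{waste}_P+1+O\big(K(\mathrm{imb}_P+K\delta)\big).$$

*Proof.* Put $\eta=\mathrm{imb}_P+K\delta$, so that $\mathrm{imb}_\mu\le\eta$ by (3). Let $Q$ be the law of the leaf reached. Couple the execution with the path of a sample from $\mu$ until they first disagree. As distributions on leaves, $Q$ is then within $\eta$ of $\mu$, and hence within $2\eta$ of $P$.

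Let $g$ be the sum of $|q-\frac12|$ over the tosses on a path. Since $0\le g\le K$ and $\mathbb E_\mu g\le\eta$, we have $\mathbb E_Qg=O(K\eta)$. At most $8g$ tosses are answered without a coin. A coin contributes $-\frac12\log(4q(1-q))\le|q-\frac12|$ to the chain rule for relative entropy, so $\mathrm{KL}(Q\|\mu)\le\mathbb E_Qg$.

At most $2^K$ leaves are reachable, and each toss has entropy at most 1. Thus
$$H(Q)\le H_P(\text{leaf})+2K\eta+1\le\mathrm{waste}_P+\mathbb E_Q[\#\text{tosses}]+4K\eta+1 .$$
The lemma follows from $\mathbb E_Q\log(1/\mu(\text{leaf}))=H(Q)+\mathrm{KL}(Q\|\mu)$. □

### 3.2 Spending and Regenerating Tokens

Throughout this subsection, probabilities refer to $P$ conditioned on the answers so far. A script may *retire* a variable, after which it never reads it again. A *token* is an unretired variable that is uniform and independent of all other unretired variables jointly.

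**Lemma 4.** *Let $Z$ be a vector of parities of unretired variables, of total length at most $2b$. Suppose that $C_0b$ tokens not occurring in $Z$ are available. There is a script, `Reveal(Z)`, that determines $Z$ with $O(b)$ tosses, waste $O(\log b)$, and imbalance $O(b^{-4})$. It retires at most $C_0b$ tokens. Its only effect on the other unretired variables is to condition them on $Z$.*

*Proof.* First peek at the *level* $\lfloor\log(1/P(Z))\rfloor$, where $P(Z)$ is the probability of the value taken. The level is a nonnegative integer of mean at most $2b$, so its entropy is $O(\log b)$. Given the level, $Z$ has some number $R$ of possible values, each of probability at most $2/R$. (At nodes of probability zero, simply peek at $Z$.)

Let $h=\max(0,\lfloor\log R-10\log b\rfloor)$. By Proposition 2, choose $G$ with $h$ rows such that $GZ$ is within $b^{-5}$ of uniform. A circuit with at most $C_0b$ XOR gates computes first $Z$ and then $GZ$.

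Process the gates in order. If the inputs of a gate are represented by variables $a,a'$, take a new token $t$ and toss $t+a+a'$. The answer is uniform and independent of the other unretired variables. Afterwards, $t$ represents the gate up to a known constant.

Next toss the $h$ outputs, which contributes imbalance at most $hb^{-5}$. Finally peek at $Z$. The expected entropy of this peek is at most
$$\log R-H(GZ)\le\log R-h+hb^{-5}+1=O(\log b).$$
The gate answers are independent of the variables that remain unretired, and all other answers are determined by them and by $Z$. This gives the last claim. □

Each token spent by `Reveal` ends up equal either to a constant, or to a constant plus a partial sum of one of the parities in $Z$.

**Lemma 5.** *Consider at most $T$ targets of length at most $w$, on variables $Y$ with an arbitrary law. Let $N$ fuel variables be i.i.d. with bias at most $\theta$, and independent of $Y$. There is a script with $O(b^2)$ tosses per path, waste $O(b\log b)$, and imbalance $O(b^{-3})$ that uses at least $b^2$ fuel variables on every path. Each leaf is described exactly by the values of the targets and one equation per used fuel variable. That equation sets the variable to a constant, or to a constant plus a partial sum of a target.*

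*Proof.* Take a graph $(V,E)$ from Proposition 3, so $|V|=b$ and $|E|=db/2$. For $t\in\{0,1\}^V$, define $\partial t\in\{0,1\}^E$ by $(\partial t)_{ij}=t_i+t_j$.

**Smoothing.** Let $\xi\in\{0,1\}^E$ have independent coordinates of bias at most $2\theta$, and let $t$ be uniform and independent of $\xi$. We claim that

$$\text{the density of }\xi+\partial t\text{ relative to uniform lies everywhere in }1\pm b^{-10}.\tag{4}$$

The argument is the high-temperature expansion of the Ising model. The Fourier coefficient at $E'\subseteq E$ vanishes unless every vertex has even degree in $E'$. In that case its magnitude is at most $(2\theta)^{|E'|}$, and $E'$ is an edge-disjoint union of cycles. There are at most $bd^j$ cycles of length $j$, and $2\theta d=d^{-30}$. Hence the nontrivial coefficients have total magnitude at most
$$\exp\Big(b\sum_{j\ge\frac12\log_db}d^{-30j}\Big)-1\le b^{-10}.$$
The same bound holds on every subgraph.

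**One stage.** Suppose that $db/12=(3+4C_0)b$ tokens are available. Arrange $3b$ of them into vectors $t,t',t''$ indexed by $V$, and keep the rest for four calls of `Reveal`. Take vectors $x,x',y,y'$ of fresh fuel indexed by $E$.

1. Toss the coordinates of $r=x+\partial t$ and $r'=x'+\partial t'$.
2. Run `Reveal(t + t′)`. This determines $z=x+x'$. Let $E_1=\{e:z_e=1\}$.
3. For each $e\in E_1$, toss $v_e=x_e+y_e+y'_e$.
4. Run `Reveal(t)`. This determines $t',x,x'$, and $y_e+y'_e$ for $e\in E_1$. Where that sum is 1, keep $y_e$ as a new token and retire $y'_e$.
5. For the other $e\in E_1$, toss $y_e+(\partial t'')_e$. Run `Reveal(t″)`, which determines these pairs.
6. Run `Reveal` on the next $\lfloor b/w\rfloor$ targets, or on all that remain.

Every toss involves at most three variables. The variables $y_e,y'_e$ with $e\notin E_1$ are left unused.

The answers in step 1 are nearly uniform by (4).

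For step 3, put $\tau=t+t'$. It is independent of $(x,x',y,y',t)$, and $r'=r+z+\partial\tau$. The law of $v$ given the history is therefore its law given $(r,z)$. Given $z$ alone, the bits $x_e$ for $e\in E_1$ are independent and exactly uniform, because the pairs 01 and 10 are equally likely. So $v$ is uniform given $z$.

Given $(z,v)$, all the $x_e$ remain independent, with bias at most $\theta^2$ on $E_1$ and at most $2\theta$ elsewhere. The vector $t$ is still uniform and independent of them. By (4), the joint density of $(r,v)$ given $z$ lies in $1\pm b^{-10}$. Consequently the density of $v$ given $(r,z)$ lies in $1\pm O(b^{-10})$.

After step 4, the pairs $(y_e,y'_e)$ for $e\in E_1$ are conditioned only on their sums, and so are independent. A sum of 1 makes $y_e$ exactly uniform, so it is a token. A sum of 0 leaves bias at most $2\theta$, so (4) applies to step 5. By (3) and Lemma 4, the stage has imbalance $O(b^{-4})$ and waste $O(\log b)$.

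Each edge independently yields a token with probability at least $((1-\theta^2)/2)^2>1/5$. The expected yield is at least $db/10$. By the Chernoff bound, the stage produces at least $db/12$ tokens except with probability $e^{-\Omega(b)}$.

**The whole script.** To obtain the first tokens, peek at the sums of $db/4$ fuel pairs. A pair with sum 1 gives a token, and we retire its partner. Peek at the variables of the other pairs. This wastes $O(b)$ and gives at least $db/12$ tokens except with probability $e^{-\Omega(b)}$.

Now run $b$ stages, and finish by tossing each remaining token. If tokens run short before some stage, stop after peeking at the remaining targets, tokens and untouched fuel. This adds only $O(b^2)e^{-\Omega(b)}$ to the waste. The fuel used is between $b^2$ and $N$ on every path, and summing over stages gives the bounds on waste and imbalance.

Every used fuel variable ends up constant, except for the tokens that represent partial sums in step 6, and their partners. These equations and the target values determine every answer on the path, so they describe the leaf. □

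### 3.3 Analysis of `TripleCount`

*Proof of Theorem 1(i).* The working set never becomes empty. Each round kills at least $b^2$ variables, so there are at most $n/b^2$ rounds.

If a round changes $S$ to $S'$, then
$$\Phi(S')\ge\log Z_u(S')\ge\Phi(S)-1+\log\mu(S').$$
By Lemmas 2, 3 and 5, the expected fall of $\Phi$ in a round exceeds the expected number of coins by at most $O(b\log b)$.

From now on, $S,u,\mu,L$ refer to the moment of stopping. Put $X=\log M-s-\log|S|$. Summing over rounds and using (1) gives $\mathbb EX\le\lambda+O(n\log b/b)$. Proposition 1 gives $\mathbb E2^{-X}\le1$, so $\mathbb E(-X)_+\le1$. Therefore
$$\mathbb EX_+=O(\lambda+n\log b/b).\tag{5}$$
It remains to show that the strategy cannot stop early unless $X$ is large.

By Lemma 5, $S$ consists of the models in an affine space $W$ of the following form. The part $x_J$ ranges over an affine space $W_J$, defined by the targeted checks and the values of the dead variables of $J$. Dead variables outside $J$ are affine functions of $x_J$, and live ones are free. Thus $\dim W=\dim W_J+L$.

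Each parity decided by a coin split the working set, so these parities are linearly independent. All are constant on $W$. Hence
$$s\le n-\dim W.\tag{6}$$

Lemma 2 with $\nu=\mu$ shows that
$$|\bar\mu_i-u_i|\le\theta/4\quad\text{for all but }16n/(\lambda\theta^2)\le\kappa n/4\text{ variables}.\tag{7}$$

**Case 1: $L>\kappa n$.** At least $\kappa n/2$ live variables outside $J$ are not balanced. By (7), at least $\kappa n/4$ of them have $|\bar\mu_i-\frac12|\ge\theta/4$, and so have entropy at most $1-\theta^2/8$. By (1) and subadditivity of entropy,
$$\log|S|\le H(\mu)+\lambda\le\dim W-\kappa\theta^2n/32+\lambda\le\dim W-2\gamma n .$$

**Case 2: $L\le\kappa n$.** A round kills at most $N+T\le C_1T$ variables. The checks take at most $|J|/T+1$ rounds, which kill at most $n/3$ variables and leave $L>\kappa n$. So all checks have been determined. We claim that
$$\log|S|\le L+\lambda+\log(100/\theta^2).\tag{8}$$

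Suppose not. Each value of $x_J$ has at most $2^L$ extensions in $W$, so by (1) it has $\mu$-probability at most $\theta^2/100$. Distinct values differ by a codeword. The expected distance on $J$ between two independent samples thus satisfies
$$\sum_{i\in J}2\bar\mu_i(1-\bar\mu_i)\ge\Big(1-\frac{\theta^2}{100}\Big)\Big(\frac12-\frac{\theta^2}{100}\Big)|J| .$$
This gives $\sum_{i\in J}(\bar\mu_i-\frac12)^2\le\theta^2|J|/100$. At least half the variables of $J$ therefore have $|\bar\mu_i-\frac12|\le\theta/4$. They are not constant, so they are live. By (7), at least $|J|/2-\kappa n/4\ge\kappa n/2$ of them are balanced. This contradicts the stopping rule and proves (8).

If $L=0$, then (8) gives $\log M-s\le X+\lambda+O(1)$.

If $L>0$, then every round that took fuel from $J$ also killed $T$ variables outside $J$. There were at most $\kappa n/T$ such rounds, so at most $C_1\kappa n$ variables of $J$ are dead. Hence $\dim W_J\ge\rho|J|-C_1\kappa n\ge\kappa n$, and (8) again gives $\log|S|\le\dim W-2\gamma n$.

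**Combining the cases.** Whenever $\log|S|\le\dim W-2\gamma n$, inequality (6) and $\log M\ge(1-\gamma)n$ imply $X\ge\gamma n$. Then $\log M-s\le n\le X/\gamma$. So in every case
$$(\log M-s)_+\le X_+/\gamma+\lambda+O(1),$$
and (5) yields
$$\mathbb E(\log M-s)_+=O(b^{20}+n\log b/b).\tag{9}$$
Take $b$ to be the largest even integer not exceeding $n^{1/21}$. □

*Proof of Theorem 1(ii).* Take $b$ to be the largest even integer not exceeding $(\log n)^{1/40}$. Then $2^{\lambda^2}\le n$, and the right side of (9) is $o(n)$.

A script node concerns $O(b^2)$ variables, so it is expressible by $2^{O(b^2)}$ clauses. We can therefore sample uniformly from $S$ conditioned on any node reached. Rejection sampling gives samples from $\mu_u$, with acceptance probability at least $2^{-\lambda}$.

To find a centre, let $u^*$ attain $\Phi(S)$, put $\nu=\mu_{u^*}$, and let $v$ be the average of $\lambda$ independent samples from $\nu$. By (2),
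$$\log Z_v(S)\ge\Phi(S)-\frac\lambda n\|v-\bar\nu\|_2^2 .$$
The subtracted term has mean at most 1/4, so it is at most 1/2 with probability at least 1/2. By (1), an average of $\lambda$ *uniform* samples has this property with probability at least $2^{-\lambda^2-1}\ge1/(2n)$. Draw $n^2$ such averages and estimate each $Z_v(S)/|S|$ within a factor $2^{1/4}$. Except with exponentially small probability, the average with the best estimate is a centre.

For the ideal law, use an empirical law of $Y$ within TV distance $b^{-4}$ of the true one. This preserves the bound of Lemma 2. At a toss, estimate $q$ within 1/16, and use a coin when the estimate is within 3/16 of 1/2. By Hoeffding's inequality, polynomially many samples make all these estimates accurate with probability $1-o(1)$.

The graph and the script can be found by exhaustive search in time $2^{O(b^2)}$. The random construction in Lemma 1 gives the code on $J$ with probability $1-o(1)$, since its parameter $t$ is $\Theta(n)$ here.

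The implementation can thus be coupled to agree with a valid run of Algorithm 1 with probability $1-o(1)$. Markov's inequality applied to (9) completes the proof. □

As in `SampleCount`, uniform samples are needed only for the quality of the bound. If the strategy reports only after verifying a surviving model, Proposition 1 guarantees soundness for any sampler.

## 4 The Limits of Short Constraints

We now show that three cannot be lowered to two, and that the length must grow as the density falls. The strategy may know all the models and may use constraints other than XORs.

**Theorem 2.** *Let $k\ge1$ and $0<\sigma<1$ satisfy $(k-1)\sigma<1$. There is $c>0$ such that, for all large $n$, some CNF formula with $n$ variables, size $O(n)$ and $M\ge2^{\sigma n}$ models has the following property. Every strategy of length $k$ certifies $2^{-cn}M$ or more with probability at most $2^{-2cn}$.*

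*Proof.* Choose $p<1/2$ whose binary entropy $h$ satisfies $h>\sigma$ and $(k-1)h<1$. We also require that no Boolean function of $k$ independent Bernoulli$(p)$ bits be exactly balanced. This excludes finitely many $p$, since each acceptance probability is a polynomial in $p$ with value 0 or 1 at $p=0$.

Let $\xi<1$ be the maximum of $(\sqrt q+\sqrt{1-q})/\sqrt2$ over these acceptance probabilities $q$. Put
$$a=\min\Big(\log\frac1{1-p},\ 2\log\frac1\xi\Big),\qquad c=\frac{a\,(1-(k-1)h)}6 .$$
Since $a\le h$, we have $c\le h/6$.

Divide the variables into blocks of a large constant size, and require at most a fraction $p$ of each block to be true. Set leftover variables to false. This is a CNF formula of linear size whose models have at most $pn$ ones. For a suitable block size, $\log M\ge\max(\sigma,h-c/2)\,n$.

Let $s=\lceil(h-2c)n\rceil$. For large $n$, this is at most both $hn$ and $\log M-cn$. It suffices to bound the probability that the formula survives $s$ steps. Fix the strategy's private randomness, and extend shorter runs arbitrarily.

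Let $P$ be the Bernoulli$(p)$ product measure on all assignments, and let $P_j$ be the measure of those satisfying the first $j$ constraints. Call a constraint *fresh* if it shares no variable with an earlier one. Let $f_j$ count the fresh constraints among the first $j$, and define
$$U_j=\sqrt{2^jP_j}\;\xi^{-f_j}.$$
A step that splits the measure in proportions $q,1-q$ multiplies $\sqrt{2^jP_j}$ by $(\sqrt q+\sqrt{1-q})/\sqrt2$ on average. This factor is at most 1 always, and at most $\xi$ for a fresh constraint. Thus $\mathbb EU_s\le1$.

Let the first $s$ constraints mention $\tau$ variables in total. Then $\tau\le(k-1)s+f_s$, so
$$(n-\tau)+f_s\ge(1-(k-1)h)\,n .$$
If a model survives, every assignment that agrees with it on those $\tau$ variables also satisfies the constraints. The model has at most $pn$ ones, so
$$P_s\ge(1-p)^\tau\Big(\frac p{1-p}\Big)^{pn}=2^{-hn}(1-p)^{-(n-\tau)} .$$
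Survival therefore implies
$$U_s^2\ge2^{\,s-hn+a(n-\tau+f_s)}\ge2^{4cn}.$$
By Markov's inequality, this has probability at most $2^{-2cn}$. □

`SampleCount` is a strategy of length 2, so the theorem applies to it for every $\sigma<1$. Suppose it calls its exact counter only when at most $cn/2$ variables remain. Then, with probability at least $1-2^{-cn}$, none of $2^{cn}$ iterations reports more than $2^{-cn/2}M$. Neither a perfect sampler nor averaging over buckets closes the gap. The restriction on the exact counter matters here, because these formulas split into small components and are easy to count directly.

## 5 Extending `TripleCount` to Formulas with Fewer Models

A small set of models can be made dense by passing it through a sparse linear map. This removes the density assumption at the cost of longer constraints.

**Theorem 3.** *Let $F$ have $n$ variables and $M\ge2$ models, and put $m=\log M$. There is an XOR strategy of length $O(\frac nm\log\frac{2n}m)$ that always leaves the formula satisfiable and has $\mathbb E(m-s)_+=O(m^{20/21}\log(2m))$.*

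*Proof.* We may assume that $m$ is large and, by Theorem 1, that $m<\sigma_0n$. Fix $\varepsilon>0$ with $(1+\varepsilon)\sigma_0<1$, and apply Lemma 1 with parameter $\lceil m\rceil+1$.

A given model shares its image under $A$ with another model with probability at most 1/2. So for some $A$, the models have at least $M/2$ distinct images. They lie in a cube of dimension $n'$, where $m-1\le n'\le(1+\varepsilon)(m+2)$. In particular $M/2\ge2^{\sigma_0n'}$.

Apply Theorem 1(i) to a formula whose models are these images. A parity of three coordinates of $Ax$ is a parity of $O(\frac nm\log\frac{2n}m)$ variables of $F$. Every surviving image comes from a surviving model. □

## 6 Conclusion

Fair-coin halving with variables and equivalences loses an exponential factor in its multiplier, in the worst case, at every density $\sigma<1$. Three-variable XORs reduce the loss to a subexponential factor on every formula of density at least $\sigma_0$, and XORs of constant length do so at every fixed positive density. The factor $\log(2/\sigma)$ between our bounds on $k^*(\sigma)$ remains open. So does the threshold density for length three: it is at least 1/2 by Theorem 2, while our $\sigma_0$ is extremely close to 1.

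## References

[Achlioptas and Theodoropoulos, 2017] D. Achlioptas and P. Theodoropoulos. Probabilistic model counting with short XORs. In *SAT*, 2017.

[Druk and Ishai, 2014] E. Druk and Y. Ishai. Linear-time encodable codes meeting the Gilbert-Varshamov bound and their cryptographic applications. In *ITCS*, 2014.

[Eldan, 2020] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 176, 2020.

[Erdős and Sachs, 1963] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle, Math.-Nat.*, 12, 1963.

[Gallager, 1963] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[Gomes *et al.*, 2006] C. P. Gomes, A. Sabharwal, and B. Selman. Model counting: A new strategy for obtaining good bounds. In *AAAI*, 2006.

[Gomes *et al.*, 2007] C. P. Gomes, J. Hoffmann, A. Sabharwal, and B. Selman. From sampling to model counting. In *IJCAI*, 2007.

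[Ishai *et al.*, 2008] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography with constant computational overhead. In *STOC*, 2008.

[Kroc *et al.*, 2008] L. Kroc, A. Sabharwal, and B. Selman. Leveraging belief propagation, backtrack search, and statistics for model counting. In *CPAIOR*, 2008.

[Meel and Akshay, 2020] K. S. Meel and S. Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*, 2020.

[Pfister *et al.*, 2005] H. D. Pfister, I. Sason, and R. Urbanke. Capacity-achieving ensembles for the binary erasure channel with bounded complexity. *IEEE Trans. Inf. Theory*, 51(7), 2005.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[von Neumann, 1951] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Math. Series*, 12, 1951.

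[Zhao *et al.*, 2016] S. Zhao, S. Chaturapruek, A. Sabharwal, and S. Ermon. Closing the gap between short and long XORs for model counting. In *AAAI*, 2016.
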